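# Identifiability of the links in a deep graphical multi-fidelity Gaussian process with squared-exponential kernels

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep multi-fidelity emulators write each simulator as an unknown *link* function of the input and of the outputs of its lower-fidelity parents. A link is observed only on the graph of the parents, a set with empty interior. We ask when it can be learned everywhere. We study the deep Graphical Multi-fidelity Gaussian Process on an in-tree, with squared-exponential kernels, known hyperparameters and noise-free data generated by the model. For isotropic kernels and a node whose parents are all sources, the answer is a sharp threshold. The link is almost surely identifiable if and only if the node has no more parents than inputs and no parent has a longer length-scale than the link. With more source parents than inputs, identifiability fails for all hyperparameters, isotropic or not, and even the sensitivities to these parents keep a positive posterior variance. For one input and a single source parent, we also find the exact rate of learning. If the parent, link and discrepancy length-scales satisfy $\ell_s\le\ell_\rho\le\ell_\delta$, then the posterior variance at a fixed point off the graph is $n^{1-\ell_\rho^2/\ell_s^2+o(1)}$ after $n$ nested runs, whatever the design.

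## 1 Introduction

Expensive computer simulators often come with cheaper approximations, and multi-fidelity emulation pools the runs of all of them. Kennedy and O'Hagan (2000) connected a sequence of simulators through linear regressions with Gaussian process (GP) errors. Perdikaris et al. (2017) and Cutajar et al. (2019) made the connections nonlinear. Ji et al. (2024) treated simulators that form a graph and cannot be ranked. In their deep Graphical Multi-fidelity Gaussian Process (d-GMGP), simulator $t$ is
$$Z_t(x)=g_t\big(x,Z_1(x),\dots,Z_k(x)\big),\qquad x\in\Omega\subset\mathbb R^d,$$
where $Z_1,\dots,Z_k$ are its parents and $g_t$ has a GP prior. We call $g_t$ the *link*. Its slopes in the last $k$ arguments are the nonlinear counterparts of the Kennedy–O'Hagan regression coefficients.

There is, however, a difficulty with this object. The parents are deterministic functions of $x$, so the link is only ever observed on a $d$-dimensional surface in $\mathbb R^{d+k}$. The emulator leaves this surface whenever it propagates uncertainty about the parents. So does any analysis of how much each parent contributes. Do the data ever determine the link there?

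We answer this question for squared-exponential kernels, known hyperparameters and noise-free data from the model.

- For isotropic kernels and $k\le d$, the link is identifiable exactly when no *source* parent (one without parents of its own) has a longer length-scale than the link. Other parents impose no condition.
- With more than $d$ source parents, the link is never identifiable, however short their length-scales are.
- For $d=k=1$ and a source parent with $\ell_s\le\ell_\rho\le\ell_\delta$, the posterior variance off the surface is a power of the sample size, and we determine the exponent.

The closest statistical work concerns spatial confounding. Paciorek (2010) found that a regression slope is better estimated when the covariate varies on a finer scale than the confounder. Datta and Stein (2025) gave essentially sharp fixed-domain conditions for estimating constant slopes between Gaussian fields of finite smoothness. Here the unknown is a function, and the number of covariates becomes an obstruction in itself. Ustyuzhaninov et al. (2020) discussed the ambiguity caused by hidden layers in deep GPs, and Perlino et al. (2026) studied prior collapse for deep GPs on graphs. The ambiguity studied below remains when every simulator is observed everywhere on $\Omega$. Kriging with the squared-exponential kernel is known to extrapolate from a set with interior (Vazquez and Bect, 2010), but our surface has none.

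Our proofs use complex analysis. Lyons and Zhai (2018) showed, under mild conditions, that the zeros of a Gaussian analytic function of one variable form a uniqueness set for a Bargmann–Fock space that does not contain the function. Apart from our coefficients being real, this is essentially our positive result for one input and one source parent. We extend their use of Jensen's formula to several variables, several parents and non-Gaussian parents. Our negative result uses the singular-weight method of Hörmander (1990), Bombieri (1970) and Skoda (1972). To our knowledge, the threshold in the number of parents and the rate of learning are new.

The paper proceeds as follows. Section 2 reviews the model. Section 3 gives the identifiability results, and Section 4 the rate. Section 5 applies the results to the graphs of Ji et al. (2024), and Section 6 concludes. All proofs are in the Supplementary Material.

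## 2 Background & Motivation

### 2.1 Squared-exponential Gaussian processes

For $a\in(0,\infty)^d$, let
$$q_a(x)=\sum_{j=1}^d a_jx_j^2,\qquad r_a(x,x')=\exp\{-q_a(x-x')/2\}.$$
The length-scale in input $j$ is $a_j^{-1/2}$. Complex inputs are written $z=x+iy\in\mathbb C^d$.

The reproducing kernel Hilbert space (RKHS) $H_a$ of $r_a$ consists of the entire functions that are real on $\mathbb R^d$ and satisfy
$$\|f\|^2=C_a\int_{\mathbb C^d}|f(z)|^2e^{-2q_a(y)}\,dz<\infty,\tag{1}$$
where $C_a=\prod_j(a_j/\pi)$. Monomials times $e^{-q_a(x)/2}$ form an orthogonal basis (Steinwart et al., 2006). The reproducing property gives $|f(z)|\le\|f\|e^{q_a(y)}$. Moreover $f(z)e^{-q_a(y)}\to0$ as $|z|\to\infty$, since this holds for the basis functions.

Expanding in this basis shows that $Z\sim\mathcal{GP}(0,\sigma^2r_a)$ extends to an entire function, with $\mathbb EZ(z)^2=\sigma^2$ and $\mathbb E|Z(z)|^2=\sigma^2e^{2q_a(y)}$. Hence $\operatorname{Re}Z(z)$ and $\operatorname{Im}Z(z)$ are independent Gaussians with variances
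$$\tfrac12\sigma^2\big(e^{2q_a(y)}+1\big)\quad\text{and}\quad\tfrac12\sigma^2\big(e^{2q_a(y)}-1\big).\tag{2}$$

### 2.2 The d-GMGP model

Let $\Omega=[0,1]^d$. The simulators form a directed in-tree, so each node other than the root has exactly one child. A source $s$ has prior $Z_s\sim\mathcal{GP}(0,\sigma_s^2r_{a_s})$, as in Perdikaris et al. (2017). For a non-source node $t$, let $Z=(Z_1,\dots,Z_k)$ be the vector of its parents. Then $Z_t(x)=g_t(x,Z(x))$ with $g_t\sim\mathcal{GP}(0,K_t)$, and we use the kernel of Ji et al. (2024):
$$K_t\big((x,w),(x',w')\big)=r_{a_\rho}(x,x')\big[\sigma_L^2\,w^\top w'+\sigma_\rho^2\,r_\lambda(w,w')\big]+\sigma_\delta^2\,r_{a_\delta}(x,x').\tag{3}$$
The last term is the *discrepancy*. All hyperparameters are positive and known, and they may vary between nodes. The sources and links are mutually independent. Since the graph is an in-tree, the parents of any node are independent.

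From now on we fix $t$. Let $H$ be the RKHS of $K_t$, and let $\bar a$ be the coordinatewise maximum of $a_\rho$ and $a_\delta$. The space $H$ consists of the sums
$$f(x,w)+\sum_{i=1}^kw_if_i(x)+f_0(x),\qquad f\in H_{(a_\rho,\lambda)},\quad f_1,\dots,f_k\in H_{a_\rho},\quad f_0\in H_{a_\delta},$$
and each of these spaces embeds continuously in $H$. By Section 2.1, every $g\in H$ satisfies
$$|g(z,w)|\le C\|g\|\,e^{q_{\bar a}(y)+C|w|^2},\qquad \lim_{|z|\to\infty}g(z,w)e^{-q_{\bar a}(y)}=0\quad\text{for each }w\in\mathbb C^k.\tag{4}$$

A design is *nested* if, whenever a simulator is run at an input, its parents are run there too. Each link is then evaluated only at observed points, so conditioning in topological order updates the links separately. Let $D$ be the set of inputs at which $t$ is run. The posterior of $g_t$ is Gaussian, and its variance at $\zeta=(x,w)$ is
$$v_D(\zeta)=\sup\big\{g(\zeta)^2:\ \|g\|\le1,\ g(x',Z(x'))=0\text{ for all }x'\in D\big\}.\tag{5}$$

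## 3 Identifiability of the link

### 3.1 The limiting posterior

Let $\Gamma=\{(x,Z(x)):x\in\Omega\}$ be the graph of the parents, and define
$$\mathcal N=\{g\in H:g=0\text{ on }\Gamma\},\qquad v_\infty(\zeta)=\sup\{g(\zeta)^2:g\in\mathcal N,\ \|g\|\le1\}.$$
We call the link *identifiable* if $\mathcal N=\{0\}$. The first proposition gives this definition its statistical meaning.

**Proposition 1.** *For nested designs in which the fill distance of $D$ tends to zero, $v_D(\zeta)\to v_\infty(\zeta)$. Conditionally on the parents, every estimator of $g_t(\zeta)$ has mean squared error at least $v_\infty(\zeta)$, even if it uses all simulators on all of $\Omega$. The analogous statements hold for directional derivatives of $g_t$.*

Thus the posterior mean of an identifiable link is consistent at every point of $\mathbb R^{d+k}$. If the link is not identifiable, no design and no estimator can recover it. In either case $v_\infty=0$ on $\Gamma$, so the simulator $Z_t$ itself is learned.

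### 3.2 A sharp threshold

Suppose first that the kernels are isotropic in $x$, with length-scales $\ell_s$, $\ell_\rho$ and $\ell_\delta$. Call $\ell_t=\min(\ell_\rho,\ell_\delta)$ the length-scale of the link.

**Proposition 2.** *For isotropic kernels, the following hold almost surely.*

*(a) If $k\le d$, the link is identifiable if and only if $\ell_s\le\ell_t$ for every source parent $s$.*

*(b) If all parents are sources, the link is identifiable if and only if*
$$k\le d\qquad\text{and}\qquad\max_s\ell_s\le\ell_t.$$

The variances and the length-scales in $w$ play no role, and equality of length-scales falls on the identifiable side. In a chain of simulators, part (a) shows that every link above the first is identifiable.

The intuition is as follows. If $g\in\mathcal N$, then $g(\cdot,w)$ vanishes at all *complex* solutions of $Z(z)=w$. These are $k$ equations in $d$ unknowns. When $k\le d$, the solutions spread throughout $\mathbb C^d$, and shorter parent length-scales make them denser. Past a critical density they force $g$ to vanish. With more than $d$ source parents, solutions can occur only close to $\mathbb R^d$, which leaves room for a nonzero $g$.

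### 3.3 Anisotropic kernels

Proposition 2 follows from two results that do not need isotropy. We say that a parent $s$ is *rough in input $j$* if it is not a source, or if it is a source with $a_{s,j}\ge\bar a_j$.

**Proposition 3.** *Suppose the parents can be ordered so that the $i$-th is rough in at least $i$ inputs, for $i=1,\dots,k$. Then the link is almost surely identifiable.*

**Proposition 4.** *Let $S$ be a set of source parents. Suppose that either*

*(a) $S=\{s\}$, where $a_{s,j}<a_{\rho,j}$ for all $j$, or $a_{s,j}<a_{\delta,j}$ for all $j$; or*

*(b) $|S|>d$.*

*Then, almost surely, the following hold for every $x\in\Omega$. We have $v_\infty(x,w)>0$ whenever $w_s\ne Z_s(x)$ for some $s\in S$. Moreover, the slopes $\partial g_t/\partial w_s$, $s\in S$, at $(x,Z(x))$ have a positive definite limiting posterior covariance matrix.*

Under isotropy, a source parent with $\ell_s\le\ell_t$ is rough in all $d$ inputs, and any other source parent satisfies Proposition 4(a). Together with Proposition 4(b), this proves Proposition 2.

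The failure in Proposition 4(b) is extensive. If all parents are sources, the link is determined at no point above $\Omega$ outside $\Gamma$. Nor is any nonzero linear combination of the $k$ sensitivities determined at any input.

## 4 The rate of learning

We next ask how quickly an identifiable link is learned. The answer for one input and one source parent is explicit.

**Proposition 5.** *Let $d=k=1$, and let the parent be a source with $\ell_s\le\ell_t$. Fix $\zeta_0=(x_0,w_0)\in\mathbb R^2$. Almost surely, for every $\varepsilon>0$ and all large $n$, every nested design with $|D|=n$ satisfies*
$$n^{1-\ell_\rho^2/\ell_s^2-\varepsilon}\ \le\ v_D(\zeta_0)\ \le\ n^{1-\ell_t^2/\ell_s^2+\varepsilon}.$$
*In particular, if $\ell_\delta\ge\ell_\rho$, then $v_D(\zeta_0)=n^{1-\ell_\rho^2/\ell_s^2+o(1)}$.*

A fixed $\zeta_0$ is almost surely off the graph. For example, if $\ell_\rho=\ell_\delta=2\ell_s$, the variance there is $n^{-3+o(1)}$. The exponent vanishes as the length-scales approach the threshold of Proposition 2. At the threshold, the link is identifiable but is learned more slowly than any power of $n$. No placement of the runs changes the exponent.

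## 5 Implications for multi-fidelity emulation

Ji et al. (2024) use three combinations of graph and dimension in their main text. The statements below concern the model of Section 2.2 in these settings, and not their particular test functions.

- **The 1-dimensional experiment** has two sources and one input. The link is not identifiable for any hyperparameters. Either source alone would give an identifiable link if its length-scale were at most $\ell_t$.
- **The heavy-ion application** has two sources and nine inputs. The link is identifiable if one source is rough in at least one input and the other is rough in at least two. This can be read directly from the length-scales.
- **The 20-dimensional experiment** has a root with one source parent and one non-source parent. Its link is identifiable as soon as the source parent is rough in one input.

In the first setting, the fitted sensitivities to the two low-fidelity codes depend on the prior however many runs are made.

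## 6 Conclusion

We have shown that, under squared-exponential kernels, learning a d-GMGP link depends on the length-scales and on how the number of parents compares with the number of inputs. The classification is complete for isotropic kernels when $k\le d$ or when all parents are sources.

Several cases remain open. We have not settled every node with more than $d$ parents of which at most $d$ are sources. For anisotropic kernels there is a gap between Propositions 3 and 4. We have an exact rate only for $d=k=1$ with a source parent and $\ell_s\le\ell_\rho\le\ell_\delta$. Finally, the positive results rely on analyticity and exact observations, and so call for the usual caution about this kernel (Karvonen and Oates, 2026). The negative results are unaffected by observation noise, which can only remove information.

# Supplementary Material

Throughout, $C$ is a finite constant that may change from line to line. In pathwise estimates it may depend on the parents, but never on $n$ or on the design. The *real part* of an entire function $f$ means $\{f(\zeta)+\overline{f(\bar\zeta)}\}/2$. Taking the real part does not increase the integral in (1).

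## S1 Proof of Proposition 1

Clearly $v_D\ge v_\infty$. Along a sequence of designs, choose maximizers in (5). Any subsequence has a further subsequence converging weakly to some $g$ with $\|g\|\le1$. By (4) and Montel's theorem, the convergence is locally uniform, together with all derivatives. Since the fill distance tends to zero, $g$ vanishes on $\Gamma$. Hence $\limsup v_D(\zeta)\le v_\infty(\zeta)$.

For the lower bound, reveal all sources, all links other than $g_t$, and the restriction of $g_t$ to $\Gamma$. This determines every simulator on $\Omega$. The set $\Gamma$ is independent of $g_t$, so the conditional variance of $g_t(\zeta)$ is $v_\infty(\zeta)$. Both arguments apply unchanged to derivatives. ∎

## S2 Proof of Proposition 3

Let $J_s$ be the set of inputs in which parent $s$ is rough.

**Lemma 1.** *There are $p\in(0,1/2]$ and $C$ such that, for every parent $s$, every $w\in\mathbb R$ and every $z\in\mathbb C^d$,*
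$$\mathbb E|Z_s(z)-w|^{-p}\le C\exp\Big(-p\sum_{j\in J_s}\bar a_jy_j^2\Big).$$

*Proof.* A real Gaussian variable with any mean and with variance at least $\tau^2$ has absolute moment of order $-p$ at most $C_p\tau^{-p}$. For a source, apply this to $\operatorname{Re}Z_s(z)-w$ and use (2).

Now suppose $s$ has a parent $u$. Given the parents of $s$, the variable $\operatorname{Re}Z_s(z)$ is Gaussian. Apply (2) to the product of squared-exponential kernels in $K_s$. This shows that the variance is at least $C^{-1}\exp\{2\lambda_u(\operatorname{Im}Z_u(z))^2\}$, where $\lambda_u$ is the entry of $\lambda$ at node $s$ corresponding to $u$. Therefore
$$\mathbb E|Z_s(z)-w|^{-p}\le C\,\mathbb E\exp\{-p\lambda_u(\operatorname{Im}Z_u(z))^2\}.$$
The process $Z_u$ is either a source, or the sum of its discrepancy and an independent term. By (2), for $|y|\ge1$ the density of $\operatorname{Im}Z_u(z)$ is at most $Ce^{-\alpha|y|^2}$, where $\alpha>0$ does not depend on $p$. The last expectation is thus at most $Ce^{-\alpha|y|^2}$ for all $z$. Take $p\le\alpha/\max_j\bar a_j$. ∎

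**Lemma 2.** *Let $X$ be a closed analytic subset of $\mathbb C^d$ without isolated points, let $z_0\in X$, and let $R>|z_0|$. There is a probability measure $\mu_R$ on $X\cap\{|z|=R\}$ such that $|h(z_0)|^p\le\int|h|^p\,d\mu_R$ for all entire $h$ and all $p>0$.*

*Proof.* The maximum principle on analytic sets (Chirka, 1989) bounds $|h(z_0)|$ by the maximum of $|h|$ on $X\cap\{|z|=R\}$. So evaluation at $z_0$ is a multiplicative linear functional on the uniform algebra generated by the entire functions on this compact set. By Bishop's theorem (Bishop, 1963; Gamelin, 1969, Chapter II), such a functional has a Jensen measure. This is a probability measure $\mu_R$ with $\log|h(z_0)|\le\int\log|h|\,d\mu_R$ for all $h$. Now apply Jensen's inequality. ∎

Order the parents so that $|J_i|\ge i$. For $g\in H$ and $0\le i\le k$, define the entire function
$$G_i(z,w)=g\big(z,Z_1(z),\dots,Z_i(z),w_{i+1},\dots,w_k\big).$$
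If $g\in\mathcal N$, then $G_k\equiv0$ by the identity theorem. Also $G_0=g$. It therefore suffices to prove, for each $i\ge1$ and each rational point $(x_0,w)$, that almost surely
$$\text{every }g\in H\text{ with }G_i\equiv0\text{ satisfies }G_{i-1}(x_0,w)=0.\tag{6}$$
Continuity, the identity theorem and downward induction on $i$ then give $g=0$.

The event (6) is measurable. Indeed, by weak compactness of the unit ball, its complement is a countable union of sets of parent paths that are closed under locally uniform convergence. So we may fix $Z_1,\dots,Z_{i-1}$ and prove (6) for almost every $Z_i$. Let
$$X=\{z:\ Z_l(z)=Z_l(x_0)\text{ for }l<i,\quad z_j=x_{0,j}\text{ for }j\notin J_i\}.$$
This set contains $x_0$. It is defined by $i-1$ equations in an affine space of dimension at least $i$, so it has no isolated points. Take the measures $\mu_R$ of Lemma 2 for $z_0=x_0$ and integer $R$, and put
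$$I_R=\int\left(\frac{e^{q_{\bar a}(y)}}{|Z_i(z)-w_i|}\right)^pd\mu_R(z).$$
The measures do not depend on $Z_i$, and on $X$ we have $y_j=0$ for $j\notin J_i$. Lemma 1 gives $\mathbb EI_R\le C$. By Fatou's lemma, $\liminf_RI_R<\infty$ almost surely. This event does not involve $g$.

On this event, suppose $G_i\equiv0$. Then $G_{i-1}$ vanishes when $w_i=Z_i(z)$, so $G_{i-1}(z,w)=(w_i-Z_i(z))h(z)$ for an entire function $h$. On $X$ we have $G_{i-1}(z,w)=g(z,w^*)$, where
$$w^*=(Z_1(x_0),\dots,Z_{i-1}(x_0),w_i,\dots,w_k)$$
does not depend on $z$. Whenever $I_R$ is finite, Lemma 2 gives
$$|h(x_0)|^p\le I_R\,\sup_{|z|=R}\big(|g(z,w^*)|e^{-q_{\bar a}(y)}\big)^p.$$
The supremum tends to zero by (4). Hence $h(x_0)=0$, which proves (6). ∎

## S3 Proof of Proposition 4

In this section, $Z=(Z_1,\dots,Z_m)$ is a vector of source parents, and $Z_i^*(z)=Z_i(z)e^{-q_{a_i}(y)}$. We write $\zeta=(z,w)\in\mathbb C^N$ with $N=d+m$.

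### S3.1 Three lemmas

**Lemma 3.** *Let $\Sigma\subset\{|y|\ge1\}$ be deterministic. Suppose that, for some $\nu<2m$ and all $R\ge1$ and $\epsilon\le1$, the set $\Sigma\cap\{|z|\le R\}$ contains an $\epsilon$-net of at most $CR^C\epsilon^{-\nu}$ points. Then there are a constant $\kappa$ and an almost surely finite $M\ge1$ such that*

*(i) $\max_i|Z_i^*(z)|\le M(1+|z|)^\kappa$ for all $z$;*

*(ii) $\max_i|Z_i^*(z)|\ge(1+|z|)^{-\kappa}$ for all $z\in\Sigma$ with $|z|\ge M$.*

*Proof.* Since $\mathbb E|Z_i^*(z)|^2$ is constant, $\int|Z_i^*|^2(1+|z|)^{-2d-1}dz$ is almost surely finite. On the ball of radius $1/(1+|z|)$ about $z$, the function $q_{a_i}$ varies by a bounded amount. The mean value inequality on this ball gives (i) with exponent $2d+1$. Cauchy's estimate on the same ball gives $|\nabla Z_i^*(z)|\le C(1+|z|)^{2d+2}$.

For (ii), take an integer $R$, a net with $\epsilon=R^{-L}$, and $\tau=R^{2d+3-L}$. By (2), the variables $Z_i^*(z)$ have uniformly bounded densities on $\mathbb C$ for $|y|\ge1$. They are independent over $i$. So the probability that $\max_i|Z_i^*|\le\tau$ at some point of the net is at most $CR^{C+\nu L}\tau^{2m}$. Because $\nu<2m$, this is summable over $R$ when $L$ is large. The Borel–Cantelli lemma and the gradient bound give $\max_i|Z_i^*|\ge\tau/2$ on $\Sigma\cap\{|z|\le R\}$ for all large $R$. Take $R=\lceil|z|\rceil$ and enlarge $\kappa$. ∎

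The function $u(\zeta)=\log|w-Z(z)|$ is plurisubharmonic, and it has a logarithmic pole along the complex graph of $Z$. The next lemma keeps the pole near the real space while reducing the growth of $u$.

**Lemma 4.** *Let $U\subset\mathbb C^N$ be open. Let $\xi$ denote either $z$ or $\zeta$, and put $b=(Y^8+|\xi|^2)^{1/8}$ with $Y\ge1$. Fix $\theta>1$ and $0\le\alpha\le\beta$. Suppose that, in $U$,*
$$u>\alpha b^2\ \text{ where }|y|=b,\qquad u<\beta b^2\ \text{ where }|y|=\theta b.$$
*Put $\gamma=(\beta-\alpha)/(\theta-1)$ and $\tilde u=\alpha b^2+\gamma b(|y|-b)$, and define*
$$V=C_0(1+|\xi|^2)^{3/4}+\begin{cases}u,&|y|\le b,\\ \max(u,\tilde u),&b\le|y|\le\theta b,\\ \tilde u,&|y|\ge\theta b.\end{cases}$$
*Then $V$ is plurisubharmonic on $U$, for a constant $C_0>0$ that does not depend on $Y$ or $U$.*

*Proof.* The function $\tilde u$ equals $\alpha b^2$ on $\{|y|=b\}$ and $\beta b^2$ on $\{|y|=\theta b\}$. So the maximum equals $u$ near the first boundary and $\tilde u$ near the second. It remains to show that $\tilde u+C_0(1+|\xi|^2)^{3/4}$ is plurisubharmonic where $y\ne0$.

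We have $b\ge1$ and $|y|\le|\xi|\le b^4$. Hence $|\nabla b|\le Cb^{-3}$ and $|\nabla^2b|\le Cb^{-7}$. Since $|y|$ is convex, the real Hessian of $\tilde u$ in $\xi$ is at least $-Cb^{-3}I$. The Hessian of $(1+|\xi|^2)^{3/4}$ is at least $\frac34(1+|\xi|^2)^{-1/4}I\ge\frac34b^{-2}I$. For large $C_0$ the sum is locally convex, and hence plurisubharmonic. ∎

**Lemma 5.** *In the setting of Lemma 4, let $U$ be convex and contain the closed ball $B$ of radius $1/2$ about a real point $\zeta_0$. Let $P_0$ be a linear combination of the functions $w_i-Z_i(z)$. There is a holomorphic function $P$ on $U$ that vanishes at every real point $(x,Z(x))\in U$ and has the same value and gradient as $P_0$ at $\zeta_0$. Whenever the unit ball about $\zeta$ lies in $U$,*
$$|P(\zeta)|\le C(1+|\zeta|)^{N+3}\exp\Big(m\sup_{|\zeta'-\zeta|<1}V(\zeta')\Big),$$
*where $C$ does not depend on $Y$ or $U$.*

*Proof.* We use Theorem 4.4.2 of Hörmander (1990). It states that if $U$ is pseudoconvex, $\varphi$ is plurisubharmonic, and $\omega$ is a $\bar\partial$-closed $(0,1)$-form with $\int|\omega|^2e^{-\varphi}<\infty$, then $\bar\partial F=\omega$ has a solution with
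$$\int_U|F|^2e^{-\varphi}(1+|\zeta|^2)^{-2}\le\int_U|\omega|^2e^{-\varphi}.$$
Let $\chi$ be a smooth cutoff supported in $B$ and equal to one near $\zeta_0$. Take $\omega=P_0\bar\partial\chi$ and $\varphi=2mV+2(N+1)\log|\zeta-\zeta_0|$. On $B$ we have $|y|<b$, and so $V\ge u$. The right side is therefore at most $C\int_B|w-Z(z)|^{2-2m}$, which is finite.

The function $P=\chi P_0-F$ is holomorphic, so $F$ is smooth. The function $|w-Z(z)|^{-2m}$ is not integrable near any point $(x,Z(x))$. Hence $F$, and thus $P$, vanishes at these points. Near $\zeta_0$, the function $F$ is holomorphic and $|F|^2|\zeta-\zeta_0|^{-2N-2}$ is integrable. So $F$ vanishes to second order there. Finally, $\int_U|P|^2e^{-2mV}(1+|\zeta|)^{-2N-6}\le C$, and the mean value inequality gives the pointwise bound. ∎

### S3.2 Case (a)

Let $E(z)=\exp(-\eta\sum_jz_j^2)$ with $\eta>0$ small, so that $|E(z)|=e^{-\eta|x|^2+\eta|y|^2}$. By (1), $E\in H_{a_\rho}$. By (1) and Lemma 3(i), $Z_sE$ lies in $H_{a_\rho}$ under the first alternative, and in $H_{a_\delta}$ under the second. In the two cases, respectively, the function
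$$(w_s-Z_s(x))E(x)e^{-q_\lambda(w)/2}\qquad\text{or}\qquad w_sE(x)-Z_s(x)E(x)$$
belongs to $\mathcal N$. It is nonzero when $w_s\ne Z_s(x)$, and its $w_s$-derivative is nonzero on $\Gamma$. Proposition 1 completes the proof.

### S3.3 Case (b)

Let $Z$ consist of the $m=|S|>d$ parents in $S$. Lemma 3 applies with $\Sigma=\{|y|\ge1\}$ and $\nu=2d<2m$. This is the only use of the number of parents.

Let $a_-$ and $a_+$ be the smallest and largest of the $a_{i,j}$. In Lemma 4, take $U=\mathbb C^N$, $\xi=\zeta$, $\theta=2$, $\alpha=0$ and $\beta=5a_+$. Recall that $|\zeta|\le b^4$ and $b\ge Y$. If $Y$ is large, then Lemma 3 gives
$$|w-Z(z)|\ge(1+b^4)^{-\kappa}e^{a_-b^2}-b^4>1\qquad\text{for }|y|=b,$$
$$|w-Z(z)|\le b^4+\sqrt m\,M(1+b^4)^\kappa e^{4a_+b^2}<e^{\beta b^2}\qquad\text{for }|y|\le2b.$$
So Lemma 4 applies, and $V\le C(1+|\zeta|)^{3/2}$. For any real $\zeta_0$ and any $P_0$, Lemma 5 yields an entire function $P$ with $|P(\zeta)|\le C\exp(C|\zeta|^{3/2})$.

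Regard $P$ as a function of all $d+k$ arguments of the link. Multiply it by $\exp(-\eta\sum_jz_j^2-\eta\sum_{i\le k}w_i^2)$ and take the real part. For small $\eta$, the result $g$ lies in $H_{(a_\rho,\lambda)}$ by (1). It vanishes on $\Gamma$, so $g\in\mathcal N$.

If $\zeta_0=(x,w)$ has $w_s\ne Z_s(x)$, the choice $P_0=w_s-Z_s(z)$ gives $g(\zeta_0)\ne0$. If $\zeta_0\in\Gamma$ and $0\ne\tau\in\mathbb R^S$, the choice $P_0=\sum_s\tau_s(w_s-Z_s(z))$ gives $\sum_s\tau_s\,\partial g/\partial w_s(\zeta_0)\ne0$. Proposition 1 completes the proof. ∎

## S4 Proof of Proposition 5

Write $a=\ell_s^{-2}$, so that $a\ge\bar a\ge a_\rho$. Let $\eta\in(0,1/2)$ be small. The null sets excluded below do not depend on $\eta$.

### S4.1 Upper bound

Put $A=a^2/\bar a-a$, and define $Y=Y_n$ by $2aY^2=(1-\eta)\log n$. Take any sequence $g_n$ in the unit ball of $H$ such that $g_n$ vanishes at $n$ distinct points of $\Gamma$. Put $f_n(z)=g_n(z,w_0)$ and $G_n(z)=g_n(z,Z(z))$. We show that
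$$\limsup_{n}Y^{-2}\log|f_n(x_0)|\le-A.\tag{7}$$
By (5), this gives $v_D(\zeta_0)\le n^{-(1-\eta)(a/\bar a-1)+o(1)}$ uniformly over designs. Letting $\eta\to0$ then proves the bound.

*Step 1: $G_n$ is very small on a long strip.* Fix $T>1$, and consider the rectangle $|\operatorname{Re}\xi|<T$, $|\operatorname{Im}\xi|<1$. By Lemma 3(i), $|Z(Y\xi)|^2\le n^{1-\eta+o(1)}$ there. So (4) gives $|G_n(Y\xi)|\le e^{o(n)}$. The function $G_n(Y\xi)$ has $n$ zeros within $1/Y$ of the origin. Map the rectangle conformally onto the unit disc and divide by the Blaschke product of these zeros. On each compact subset we obtain $|G_n(Y\xi)|\le e^{o(n)}\varrho^n$ with $\varrho<1$. Hence
$$Y^{-2}\log|G_n(Y\xi)|\to-\infty\quad\text{locally uniformly on }\mathcal S=\{|\operatorname{Im}\xi|<1\}.\tag{8}$$

*Step 2: a scaling limit.* We use the compactness theorem for subharmonic functions (Hörmander, 1983, Theorem 4.1.9). On a connected open set, a sequence that is locally uniformly bounded above either tends to $-\infty$ locally uniformly, or has a subsequence converging in $L^1_{\rm loc}$ to a subharmonic function $\phi$. In the second case, the limit superior of its values along points $\xi_n\to\xi$ is at most $\phi(\xi)$.

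Suppose (7) fails. The functions $\phi_n(\xi)=Y^{-2}\log|f_n(Y\xi)|$ are at most $\bar a(\operatorname{Im}\xi)^2+o(1)$ by (4). Along a subsequence they converge, in $L^1_{\rm loc}(\mathbb C)$ and almost everywhere, to a subharmonic $\phi$ with
$$\phi(\xi)\le\bar a(\operatorname{Im}\xi)^2,\qquad\phi(0)>-A.$$
By (8), $Y^{-2}\log|(f_n-G_n)(Y\xi)|$ also converges to $\phi$ almost everywhere on $\mathcal S$. By the compactness theorem, it converges in $L^1_{\rm loc}(\mathcal S)$.

*Step 3: the zeros of $w_0-Z$.* By (2), $|w_0-Z(z)|e^{-ay^2}$ has moments of orders $2$ and $-1/2$ that are bounded uniformly in $z$. Thus $L(z)=\log|w_0-Z(z)|-ay^2$ has $\sup_z\mathbb E|L(z)|<\infty$. It follows that $\int|L(z)|(1+|z|)^{-3}dz<\infty$ almost surely, and so $\int_{|\xi|\le T}Y^{-2}|L(Y\xi)|\,d\xi=O(1/Y)$. Therefore
$$Y^{-2}\log|w_0-Z(Y\xi)|\to a(\operatorname{Im}\xi)^2\quad\text{in }L^1_{\rm loc}(\mathbb C).$$
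The quotient $(f_n-G_n)/(w_0-Z)$ is entire. Taking the limit of its rescaled log-modulus shows that $\phi-a(\operatorname{Im}\xi)^2$ is subharmonic on $\mathcal S$.

*Step 4: convexity.* Let $\Phi(\tau)=\sup\{\phi(\xi):|\operatorname{Im}\xi|=|\tau|\}$. We apply the three-lines theorem (Ransford, 1995): for a subharmonic function bounded above on a strip, the supremum over horizontal lines is convex. It shows that $\Phi$ is convex on $\mathbb R$, and that $\Phi(\tau)-a\tau^2$ is convex on $(-1,1)$. Both functions are even and finite. Hence $\Phi(1)\ge\Phi(0)+a$, and the left derivative of $\Phi$ at $1$ is at least $2a$. For $\tau\ge1$ this gives
$$\bar a\tau^2\ge\Phi(\tau)\ge\Phi(0)+a+2a(\tau-1).$$
Taking $\tau=a/\bar a$ yields $\phi(0)\le\Phi(0)\le-A$, a contradiction. This proves (7).

### S4.2 Lower bound

We first construct a function vanishing on $\Gamma$ that is holomorphic for $|w|$ up to order $\sqrt n$. We then make it entire by polynomial interpolation in $w$.

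Put $W=8\sqrt{n/\lambda}$, and let $Y$ be the least positive integer with $2aY^2\ge(1+\eta)\log n$. In Lemma 4, take $U=\mathbb C\times\{|w|<W+2\}$, $\xi=z$, and
$$\theta=1+\eta,\qquad\alpha=a(1-\eta^2),\qquad\beta=a(\theta^2+\eta^2),\qquad\text{so that }\gamma=a(2+3\eta).$$

*Step 1: the hypotheses of Lemma 4.* Let $\Sigma$ be the union of the curves $\{y^8=j^8+|z|^2\}$ over integers $j\ge1$. At most $R$ values of $j$ contribute to $\{|z|\le R\}$, each with length $O(R)$. So Lemma 3 applies with $\nu=1<2$. For large $n$, it gives $|Z(z)|\ge2e^{\alpha b^2}$ on $\{|y|=b\}\subset\Sigma$. Also $e^{\alpha b^2}\ge e^{\alpha Y^2}>W+2$, because $(1-\eta^2)(1+\eta)>1$. Hence $u>\alpha b^2$ where $|y|=b$. Where $|y|=\theta b$,
$$|w-Z(z)|\le e^{\alpha b^2}+M(1+b^4)^\kappa e^{a\theta^2b^2}<e^{\beta b^2}.$$

*Step 2: growth.* Put $a'=a_\rho-2\eta>0$ and
$$A_\eta=\max\Big\{(a-a')\theta^2,\ \alpha-\gamma+\frac{\gamma^2}{4a'}\Big\}.$$
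As $\eta\to0$, we have $A_\eta\to a^2/a_\rho-a$. For $|y|\le\theta b$, we have $ay^2\le a'y^2+A_\eta b^2$. Everywhere, $\tilde u\le a'y^2+A_\eta b^2$ and $b^2\le Y^2+|z|^{1/2}$. With Lemma 3(i), these bounds give
$$V\le\log(1+|w|)+A_\eta Y^2+a'y^2+C(1+|z|)^{3/2}.$$
Apply Lemma 5 with $P_0=w-Z(z)$. For large $n$ we obtain a function $P$ that vanishes on $\Gamma$ and has $P(\zeta_0)=w_0-Z(x_0)$, which is almost surely nonzero. For $|w|\le W$, it satisfies
$$|P(z,w)|\le(1+|w|)^6Q(z),\qquad Q(z)=\exp\{A_\eta Y^2+a'y^2+C(1+|z|)^{3/2}\}.$$

*Step 3: interpolation.* Let $D=\{x_1,\dots,x_n\}$ and $\pi_n(w)=\prod_j(w-Z(x_j))$. Let $\tilde P(z,\cdot)$ be the polynomial of degree less than $n$ that interpolates $P(z,\cdot)$ at the zeros of $\pi_n$, counted with multiplicity. Then $\tilde P$ is entire on $\mathbb C^2$, and $\tilde P(x_j,Z(x_j))=0$ for every $j$. For $|w|<W$, Hermite's formula gives
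$$P(z,w)-\tilde P(z,w)=\frac1{2\pi i}\oint_{|\tau|=W}\frac{\pi_n(w)}{\pi_n(\tau)}\,\frac{P(z,\tau)}{\tau-w}\,d\tau.$$
For large $n$ we have $\sup_\Omega|Z|\le W/8$. So $|\pi_n(w)/\pi_n(\tau)|\le(3/7)^n$ when $|w|\le W/4$, and hence $|P-\tilde P|\le2^{-n}Q(z)$ there. Since $Q(x_0)=n^{O(1)}$, we get $\tilde P(\zeta_0)\to w_0-Z(x_0)$, uniformly over designs.

For $|w|\ge W/4$, a polynomial of degree less than $n$ exceeds its maximum on the circle of radius $W/4$ by a factor of at most $(4|w|/W)^n$. This factor is at most $\exp(16n|w|^2/W^2)=e^{\lambda|w|^2/4}$. Therefore, on all of $\mathbb C^2$,
$$|\tilde P(z,w)|\le2(1+|w|)^6e^{\lambda|w|^2/4}Q(z).$$

*Step 4: the norm.* Let $g$ be the real part of $\tilde P(z,w)\exp(-\eta z^2-\lambda w^2/2)$. It vanishes at the $n$ observed points, and $|g(\zeta_0)|$ is bounded away from zero. By (1),
$$\|g\|^2\le Ce^{2A_\eta Y^2}\int_{\mathbb C}e^{-2\eta|z|^2+C(1+|z|)^{3/2}}dz\int_{\mathbb C}(1+|w|)^{12}e^{-\lambda|w|^2/2}dw=n^{(1+\eta)A_\eta/a+o(1)}.$$
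By (5), $v_D(\zeta_0)\ge g(\zeta_0)^2/\|g\|^2$. As $\eta\to0$, the exponent $(1+\eta)A_\eta/a$ tends to $a/a_\rho-1=\ell_\rho^2/\ell_s^2-1$. This proves the lower bound. ∎
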